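\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Raise}{\mathrm{Raise}}
\newcommand{\Visit}{\mathrm{Visit}}

\title{No Universal Semimeasure Converges\\ on All Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a universal semimeasure $M$ approach those of any
computable measure $\mu$ with probability 1. Hutter and Muchnik found an $M$
for which convergence fails on a Martin-L\"of random sequence, and asked
whether another choice of $M$ avoids this. Lattimore and Hutter ruled out the
universal mixtures. We rule out all universal semimeasures, and we determine
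the size of the error. For every $M$, every atomless computable $\mu$ and
every large $d$, there is a sequence of randomness deficiency at most $d$ on
which $M$ infinitely often underestimates the probability of the next symbol
by a factor of order $d/\log^2 d$ or more. The factor can never exceed
$O(d\log^2 d)$. Normalizing $M$ does not help. For a fair coin the errors
occur with positive frequency, and the sequence can be taken to be a halting
probability. In contrast, convergence on all random sequences is possible as
soon as the dominance constant is replaced by any unbounded nondecreasing
computable function of the length.
\end{abstract}

\section{Introduction}\label{secIntro}

Solomonoff \cite{Sol78} proposed to predict the continuation of a string by
the conditional probabilities of a universal semimeasure $M$. Here
\emph{universal} means that $M$ is enumerable and dominates every enumerable
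semimeasure up to a constant factor \cite{ZL70}. Dominance alone implies that
the predictions of $M$ approach the true probabilities almost surely whenever
the data come from a computable measure $\mu$. Many almost sure laws hold on
each individual Martin-L\"of random sequence, and Hutter \cite{Hut03} asked
whether this one does.

Hutter and Muchnik \cite{HM04,HM07} constructed a universal semimeasure that
fails to converge on some sequence which is random for the fair coin. They
also constructed a non-universal enumerable semimeasure $W$ that converges on
all random sequences, and they left open whether a universal one can do so.
The closest later work is by Lattimore and Hutter \cite{LH13,LH15}. They proved
non-convergence for every universal \emph{mixture}, that is, for every sum of
all enumerable semimeasures with positive enumerable weights. Mixtures form a
proper subclass of the universal semimeasures \cite{WSH11}. Although any two
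universal semimeasures agree up to a constant factor, this factor can absorb a
bounded prediction error, so non-convergence does not pass from one to the
other. To our knowledge the question of \cite{HM04} has remained open. On the
positive side, Milovanov \cite{Mil20} obtained convergence on all random
sequences for a predictor that selects a single hypothesis at each step.

We answer the question negatively. For the fair coin our main theorem implies
the following.
\begin{quote}
For every universal semimeasure $M$ and every $\varepsilon>0$ there is a
Martin-L\"of random sequence $\alpha$ such that
$M(\alpha_n|\alpha_{<n})<\varepsilon$ for a set of $n$ of positive lower
density.
\end{quote}
The same holds after normalization, so the predictor gives probability above
$1-\varepsilon$ to the wrong side of a fair coin a positive fraction of the
time. The theorem goes beyond the open question in two further ways. It
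applies to every atomless computable measure. It also shows that the worst
recurring error factor on sequences of deficiency at most $d$ is $d$ up to
logarithmic factors.

Section~\ref{secNot} fixes notation. Section~\ref{secDef} bounds the error of
a prediction in terms of the deficiency. Section~\ref{secMain} states the main
theorem and prepares its proof, and Section~\ref{secRaise} contains the
construction. Section~\ref{secConv} shows that dominance up to a constant
cannot be relaxed in the theorem, and characterizes the sources with
independent symbols for which convergence holds. Section~\ref{secDisc}
lists some remaining questions.

\section{Notation \& Random Sequences}\label{secNot}

\noindent{\bf Strings.}
$\X$ is a finite alphabet with at least two symbols, $\epsilon$ is the empty
string, and $\ell(x)$ is the length of $x\in\X^*$. We write $x\preceq y$ if $x$
is a prefix of $y$. For $\omega\in\X^\infty$ let
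$\omega_{1:n}=\omega_1\dots\omega_n$ and $\omega_{<n}=\omega_{1:n-1}$. The
cylinder $[x]$ consists of the infinite extensions of $x$. The base of $\log$
is 2.

\medskip\noindent{\bf Computability.}
A real function is \emph{enumerable} if it is the limit of a nondecreasing
computable sequence of rational functions. We abbreviate ``computably
enumerable'' for sets by c.e. A set of sequences is \emph{effectively open} if
it is the union of a c.e.\ family of cylinders. A true strict inequality
$a<b$, with $a$ computable and $b$ enumerable, can be confirmed in finite time.

\begin{definition}[Universal semimeasures]
A semimeasure is a function $\nu:\X^*\to[0,1]$ with
$\nu(x)\ge\sum_a\nu(xa)$ for all $x$. It is a measure if these are equalities
and $\nu(\epsilon)=1$. An enumerable semimeasure $M$ is universal if for each
enumerable semimeasure $\nu$ there is $w_\nu>0$ with $M\ge w_\nu\nu$.
\end{definition}

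Throughout, $M$ is an arbitrary universal semimeasure and $\mu$ is a computable
measure. We also regard $\mu$ as a measure on $\X^\infty$, and call it
\emph{atomless} if every single sequence has measure zero. As usual we fix
uniformly computable rational semimeasures $M^t\nearrow M$. Note that $M(x)>0$
for all $x$. The plain and the normalized predictions are
\[
 M(a|x):=\frac{M(xa)}{M(x)}\;\le\;
 \hat M(a|x):=\frac{M(xa)}{\sum_b M(xb)} .
\]
A predictor $P$ \emph{converges in difference} on $\omega$ if
$P(a|\omega_{<n})-\mu(a|\omega_{<n})\to0$ for all $a\in\X$. It \emph{converges
in ratio} if $P(\omega_n|\omega_{<n})/\mu(\omega_n|\omega_{<n})\to1$. We use
Levin's form \cite{Lev73} of Martin-L\"of randomness.

\begin{definition}[Deficiency and randomness]
The deficiency of $\omega$ is
$d_\mu(\omega):=\sup_{n\ge0}\log\bigl(M(\omega_{1:n})/\mu(\omega_{1:n})\bigr)$.
The sequence $\omega$ is $\mu$-random if $d_\mu(\omega)<\infty$.
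\end{definition}

All prefixes of a $\mu$-random sequence have positive measure. The next
lemma is Solovay's well-known criterion.

\begin{lemma}[Effective Borel--Cantelli]\label{lemBC}
If $U_1,U_2,\dots$ are uniformly effectively open and
$\sum_n\mu(U_n)<\infty$, then every $\mu$-random sequence lies in only finitely
many $U_n$.
\end{lemma}

\begin{proof}
For small rational $\kappa>0$, the function
$\rho(x):=\kappa\sum_n\mu(U_n\cap[x])$ is an enumerable semimeasure. If $\omega$
lies in $r$ of the sets, then its long prefixes $x$ satisfy
$M(x)\ge w_\rho\kappa r\,\mu(x)$.
\end{proof}

\section{Prediction Error and Randomness Deficiency}\label{secDef}

We first show how large an error can possibly be. The tool is a version of the
familiar savings argument for martingales: once $M/\mu$ has been large, it
stays large. We will use it again to prove that our counterexamples are random.

\begin{lemma}[Persistence of deficiency]\label{lemSave}
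There is $c>0$ such that for all integers $j\ge2$ and all $x\preceq y$,
\[
 M(x)>2^j\mu(x)\quad\Longrightarrow\quad
 M(y)\ge \frac{c\,2^j}{j\log^2 j}\,\mu(y).
\]
\end{lemma}

\begin{proof}
Let $U_j$ be the union of the cylinders $[x]$ with $M(x)>2^j\mu(x)$. These sets
are uniformly effectively open. Summing over the minimal such $x$ gives
$\mu(U_j)\le2^{-j}$. Since $\sum_{j\ge2}1/(j\log^2j)<2$, the function
\[
 \rho(y):=\frac12\sum_{j\ge2}\frac{2^j}{j\log^2j}\,\mu(U_j\cap[y])
\]
is an enumerable semimeasure. The hypothesis gives $[y]\subseteq U_j$, so
$c=w_\rho/2$ works.
\end{proof}

\begin{proposition}[Largest possible underestimate]\label{proLower}
There is $c'>0$ such that for all $d\ge2$, all $\omega$ with
$d_\mu(\omega)\le d$ and all $n$,
\[
 M(\omega_n|\omega_{<n})\;\ge\;\frac{c'}{d\log^2d}\;\mu(\omega_n|\omega_{<n}).
\]
\end{proposition}

\begin{proof}
Put $S=M/\mu$. We must bound $S(\omega_{1:n})/S(\omega_{<n})$ from below. If
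$S(\omega_{<n})\le4$, the quotient is at least $w_\mu/4$. Otherwise
$2^j<S(\omega_{<n})\le2^{j+1}$ for an integer $j$ with $2\le j<d$, and
Lemma~\ref{lemSave} gives the lower bound $c/(2j\log^2j)$.
\end{proof}

\section{Non-Convergence of All Universal Semimeasures}\label{secMain}

Our main result says that the bound of Proposition~\ref{proLower} is nearly
attained infinitely often on a single sequence, whichever $M$ is used.

\begin{theorem}[Non-convergence for every universal semimeasure]\label{thMain}
Let $M$ be a universal semimeasure and $\mu$ an atomless computable measure.
There is a constant $C$ such that the following holds for all sufficiently
large $d$.
\begin{itemize}
\item[(i)] There is a sequence $\alpha$ with $d_\mu(\alpha)\le d$ such that,
for infinitely many $n$,
\begin{equation}\label{eqMain}
 M(\alpha_n|\alpha_{<n})\;\le\;\hat M(\alpha_n|\alpha_{<n})
 \;\le\; C\,\frac{\log^2d}{d}\;\mu(\alpha_n|\alpha_{<n}).
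\end{equation}
\item[(ii)] Suppose that for some $\beta>0$, $\mu$-almost every $\omega$
satisfies $\max_a\mu(a|\omega_{<n})<1-\beta$ infinitely often. Then $\alpha$ can
be chosen so that infinitely many $n$ satisfy both \eqref{eqMain} and
$\mu(\alpha_n|\alpha_{<n})>1/(2|\X|)$.
\item[(iii)] Suppose that for some $\beta>0$ we have
$\max_a\mu(a|x)<1-\beta$ whenever $\mu(x)>0$. Then $\alpha$ can be chosen so
that the $n$ in (ii) form a set of positive lower density.
\item[(iv)] If $\X=\{0,1\}$ and $\mu$ is uniform, then $\alpha$ in (iii) can be
chosen so that the real $0.\alpha$ is enumerable.
\end{itemize}
\end{theorem}

Part (i) refutes convergence in ratio, and part (ii) refutes convergence in
difference. Part (iii) covers every non-deterministic computable i.i.d.\ source.
An enumerable random real in $(0,1)$ is the halting probability of a universal
prefix machine \cite{KS01}, so the sequence in (iv) is one of Chaitin's numbers
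$\Omega$. Together with Proposition~\ref{proLower} we obtain, for atomless
$\mu$ and large $d$,
\begin{equation}\label{eqTight}
 \frac{c'}{d\log^2d}\;\le\;
 \inf_{\omega:\,d_\mu(\omega)\le d}\ \liminf_{n\to\infty}\
 \frac{M(\omega_n|\omega_{<n})}{\mu(\omega_n|\omega_{<n})}
 \;\le\;\frac{C\log^2d}{d}.
\end{equation}

\noindent{\bf Proof idea.}
Apart from the dominance constant, we can force $M(z)\ge h\mu(z)$ by putting
mass $h\mu(z)$ on $z$ in a semimeasure of our own. We try to reach the same goal
at a discount. We search the tree below $z$, wait for $M$ to supply a fraction
$\eta$ of the mass by itself, and pay for the rest by raising a few small
cylinders to a much higher level. These cylinders are raised by the same
method, so the discounts multiply. After enough rounds the cost is small enough
to make up for the dominance constant, and success would force
$M(\epsilon)\ge2$. Hence some search runs forever. It follows a branch on which
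$M/\mu$ is bounded, and this branch repeatedly enters a node with
$M/\mu\le2\eta h$ next to completed nodes with $M/\mu\ge h$.

The contrast between a filled region and an almost empty neighbour along a
leftmost branch is the mechanism of Hutter and Muchnik \cite{HM04}. Amplifying a
small advantage by recursive calls is a known theme of game arguments about
semimeasures, as in the work of G\'acs \cite{Gac83}. What we add is a procedure
that yields either a discount or the desired contrast, using only dominance.

The rest of this section describes the tree to be searched. We first specify
the places where errors are to occur.

\begin{definition}[Target sets]\label{defTarget}
Let $\beta\in(0,\frac12]$ be rational. A c.e.\ set $B$ of nonempty strings is a
$\beta$-target set if $0<\mu(xa)\le(1-\beta)\mu(x)$ for all $xa\in B$ (where
$a\in\X$), and $\mu$-almost every sequence has infinitely many prefixes in $B$.
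It is thick if $\sum_{a:\,xa\in B}\mu(xa)\ge\mu(x)/2$ for all $x$.
\end{definition}

Fix an atomless $\mu$ and a $\beta$-target set $B$. For an integer $k\ge1$ put
$\eta:=2^{-k}$.

\begin{lemma}[Splitting a cylinder]\label{lemSplit}
Given $k$ and $v$ with $\mu(v)>0$, one can compute a finite list of proper
extensions of $v$, called its children, whose cylinders partition $[v]$. Each
child is labelled lazy or firm, and the children in an initial segment of the
list are in addition labelled early, in such a way that:
\begin{itemize}
\item[(a)] every child $u$ has $\mu(u)<\frac{\eta^2}{32}\mu(v)$;
\item[(b)] the lazy children belong to $B$ and have total measure greater than
$\frac1{20}\mu(v)$;
\item[(c)] for every lazy child $xa$, the firm children that extend $x$ and
precede $xa$ in the list have total measure greater than $\frac\beta3\mu(x)$;
\item[(d)] the total measure of the early children lies strictly between
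$\frac\eta2\mu(v)$ and $\eta\mu(v)$.
\end{itemize}
If $B$ is thick, all children can be given length $\ell(v)+s$, where $s$ does
not depend on $v$.
\end{lemma}

For the fair coin, with $B$ the set of all nonempty strings, there is an
explicit choice. List the extensions of $v$ by $2k+6$ bits in lexicographic
order. Call a child lazy if it ends in 1 and firm otherwise, and call the first
$3\eta/4$ fraction of the list early. A reader interested only in this case can
skip the next proof.

\begin{proof}
Conditions (a)--(d) consist of strict inequalities between computable reals and
of memberships in $B$. So it suffices to show that a suitable list exists, and
exhaustive search will then find one.

As $\mu$ is atomless, K\"onig's lemma gives $N>\ell(v)$ such that all strings of
length at least $N$ satisfy the bound in (a). The extensions of $v$ that lie in
$B$ and have length at least $N$ cover almost all of $[v]$. Choose a finite
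prefix-free set $A_0$ of them with total measure at least $\mu(v)/2$.

Select each member of $A_0$ independently with probability $1/4$. For
$xa\in A_0$ let $D_{xa}:=[x]\setminus[xa]$, so that
$\mu(D_{xa})\ge\beta\mu(x)>0$. Keep a selected string $xa$ if the selected
cylinders cover at most half of the measure of $D_{xa}$. This covering
condition is independent of the selection of $xa$, and by Markov's inequality
it has probability at least $1/2$. So each member is kept with probability at
least $1/8$. For some outcome the set $A$ of kept strings therefore has total
measure at least $\mu(v)/16$.

Let the members of $A$ be the lazy children. Let $N'$ be the greatest length in
$A_0$, and let the firm children be the extensions of $v$ of length $N'$ with no
prefix in $A$. List the firm children first. Then (a) and (b) hold. For $xa\in A$
the firm children extending $x$ cover at least half of the measure of $D_{xa}$,
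which gives (c). By (a), the shortest initial segment of measure greater than
$\frac\eta2\mu(v)$ satisfies (d).

If $B$ is thick, then $\mu(xa)\le(1-\beta)\mu(x)$ holds also for $xa\notin B$.
Take $s$ with $(1-\beta)^s<\eta^2/32$. The argument applies with
$A_0=B\cap v\X^s$, so the search can be restricted to orderings of $v\X^s$.
\end{proof}

Starting from a string $z$ and repeatedly taking children, we obtain a tree
$T_z$. Nodes of measure zero have no children. The root counts as firm. On a
branch $z=v_0,v_1,v_2,\dots$ of $T_z$, call $i\ge0$ a \emph{hit} if $v_{2i+1}$ is
lazy and $v_{2i+2}$ is early.

\begin{lemma}[Random branches have many hits]\label{lemHits}
If the limit of an infinite branch of $T_z$ is $\mu$-random, then for all large
$n$ at least $\eta n/80$ of the indices $i<n$ are hits.
\end{lemma}

\begin{proof}
Put $q=\eta/40$. By (b) and (d), the early children of the lazy children of a
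node $v$ have total measure at least $q\mu(v)$. For a node $v$ of generation
$2n$ let $H(v)$ be the number of hits on the path to $v$. By induction on $n$,
the sum of $\mu(v)2^{-H(v)}$ over this generation is at most $(1-q/2)^n$. Let
$U_n$ be the union of the cylinders of its nodes with $H(v)<qn/2$. The sets
$U_n$ are uniformly effectively open, and
$\mu(U_n)\le2^{qn/2}(1-q/2)^n\le(2/e)^{qn/2}$. Apply Lemma~\ref{lemBC}.
\end{proof}

\section{Raising $M$ at a Discount}\label{secRaise}

We keep $\mu$, $B$ and $\eta=2^{-k}$, and set
\[
 L:=8/\eta,\qquad\theta:=1-\eta/4 .
\]
A \emph{request} is a pair $(z,h)$ consisting of a string and a positive
rational. Its \emph{weight} is $h\mu(z)$, and it is \emph{met} if
$M(z)\ge h\mu(z)$. We define procedures $\Raise_m(z,h)$ by recursion on the
\emph{rank} $m$. They issue requests, and they may run forever.

The procedure $\Raise_0(z,h)$ issues the request $(z,h)$ and returns.

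For $m\ge1$, each call of $\Raise_m(z,h)$ maintains its own finite set of
\emph{bought} nodes of $T_z$, initially empty. The current \emph{credit} and
\emph{threshold} of a node $v$ are the computable reals
\[
 G(v):=L\sum_{u\succeq v,\ u\text{ bought}}\mu(u),\qquad
 \tau(v):=\begin{cases}
 h\bigl(\eta\mu(v)+G(v)\bigr)&\text{if $v$ is lazy,}\\
 2h\mu(v)&\text{if $v$ is firm.}
 \end{cases}
\]
The call executes $\Visit(z)$ and returns if that visit returns. The subroutine
$\Visit(v)$ has four steps.
\begin{enumerate}
\item \emph{Check.} Let $t$ be the number of visits started so far in this call,
not counting those in calls of lower rank. For each node $y$ on the path of
$T_z$ from $z$ to $v$ inclusive, compute a rational
$r_y\in[\tau(y),\tau(y)+2^{-t}]$. If $M^t(y)>r_y$ for some such $y$, take the
shortest one, cancel the running visits to its proper descendants, and let
$\Visit(y)$ return at once.
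\item \emph{Exclude measure zero.} Try in parallel to confirm $\mu(v)>0$ and
$M(v)>2h\mu(v)$. If the latter is confirmed first, return.
\item \emph{Descend.} Execute $\Visit(u)$ for the children $u$ of $v$, one after
another in the listed order.
\item \emph{Buy.} For each child $u$ in turn, confirm one of the inequalities
\[
 G(v)>(1-\eta)\mu(v),\qquad G(v)<(1-\tfrac34\eta)\mu(v).
\]
In the first case do nothing. In the second, mark $u$ as bought and execute
$\Raise_{m-1}(u,(L+2)h)$. After the last child, return.
\end{enumerate}
Step 2 terminates because $M(v)>0$. The tests in step 4 terminate because
$\mu(v)>0$ there. A call of lower rank is never interrupted by its caller.
Within one call, each node is visited at most once, and it can be bought only
after its visit has returned. If $v$ has children and is not bought, then
\begin{equation}\label{eqAdd}
 G(v)=\sum_{u\text{ child of }v}G(u).
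\end{equation}
The requests issued during a call include those of all its subcalls.

\begin{lemma}[Cost]\label{lemCost}
At every moment of a call of positive rank, each node $v$ that is not bought
satisfies
\begin{equation}\label{eqBudget}
 G(v)\le(1-\eta/2)\,\mu(v).
\end{equation}
For every $m\ge0$, the requests issued during $\Raise_m(z,h)$ have total weight
at most $\theta^mh\mu(z)$, whether or not the call returns.
\end{lemma}

\begin{proof}
Initially $G=0$. When $\Visit(v)$ buys $u$, the credit changes only at $u$ and
its ancestors. Before the purchase $G(v)<(1-\frac34\eta)\mu(v)$, and the
increase is $L\mu(u)<\frac\eta4\mu(v)$ by Lemma~\ref{lemSplit}(a). So
\eqref{eqBudget} persists at $v$. The visit to each proper ancestor of $v$ is in
step 3, so no child of such an ancestor is bought. By \eqref{eqAdd}, the bound
therefore passes from $v$ up to the root.

The weight bound is clear for $m=0$. For $m\ge1$ the root is never bought. By
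induction, the weight issued up to any moment is at most
\begin{align*}
 \sum_{u\text{ bought}}\theta^{m-1}(L+2)h\mu(u)
 &=\theta^{m-1}h\,(1+\tfrac\eta4)\,G(z)\\
 &\le\theta^{m-1}h\,(1+\tfrac\eta4)(1-\tfrac\eta2)\,\mu(z)
 \;\le\;\theta^mh\mu(z).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Correctness]\label{lemSound}
Suppose that all requests issued during a call $\Raise_m(z,h)$ are met. If the
call returns, then $M(z)\ge h\mu(z)$. Moreover, if $m\ge1$, then whenever one of
its visits $\Visit(v)$ returns, we have at that moment
\begin{equation}\label{eqSettled}
 M(v)\ge h\bigl(\eta\mu(v)+G(v)\bigr),
\end{equation}
and also $M(v)\ge h\mu(v)$ if $v$ is firm.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. For $m\ge1$ it suffices
to prove the claims about visits, since the root is firm. We treat the visits
in the order in which they return.

Suppose $\Visit(v)$ returns because of a check or in step 2. Then either $v$ is
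lazy and $M(v)>\tau(v)$, which gives \eqref{eqSettled}, or $M(v)>2h\mu(v)$, which
gives both claims by \eqref{eqBudget}.

Suppose it returns at the end of step 4. We show that every child $u$ satisfies
\eqref{eqSettled} at this moment. If $u$ is not bought, this holds because
$G(u)$ has not changed since $\Visit(u)$ returned. If $u$ is bought, then
$G(u)\le\mu(u)$ held before the purchase, so now $G(u)\le(L+1)\mu(u)$. The call
of rank $m-1$ at $u$ has returned, and hence
\[
 M(u)\ge(L+2)h\mu(u)\ge h\bigl(\eta\mu(u)+G(u)\bigr).
\]
Summing over the children gives \eqref{eqSettled} for $v$, by \eqref{eqAdd} and
the semimeasure inequality. Finally, $G(v)>(1-\eta)\mu(v)$, since either this
was confirmed in step 4, or all children were bought and $G(v)\ge L\mu(v)$. So
\eqref{eqSettled} yields $M(v)\ge h\mu(v)$.
\end{proof}

Call an execution of $\Raise_m$ with $m\ge1$ \emph{stuck} if it never returns,
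although every call of rank $m-1$ that it makes returns.

\begin{proposition}[A stuck call yields a counterexample]\label{proStuck}
Suppose that $\Raise_m(z,h)$ is stuck, that $h\ge2$, and that all its requests
are met. Then $T_z$ has an infinite branch $v_0,v_1,\dots$ with limit $\alpha$
such that:
\begin{itemize}
\item[(i)] $d_\mu(\alpha)\le2\log h+O(1)$, where the constant depends only on
$M$ and $\mu$;
\item[(ii)] if $i$ is a hit and $v_{2i+1}=xa$, then $xa\in B$ and
$\hat M(a|x)\le\frac{6\eta}{\beta}\,\mu(a|x)$.
\end{itemize}
\end{proposition}

\begin{proof}
Call a visit \emph{permanent} if it starts, never returns and is never
cancelled. The visit to $v_0=z$ is permanent. Suppose the visit to $v_i$ is
permanent. Steps 1, 2 and 4 take finite time, so it remains in step 3 forever.
A visit to one of its children could be cancelled only by ending
$\Visit(v_i)$ as well. So the visit to some child $v_{i+1}$ is permanent. The
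visits to the earlier children have returned, the later children are never
visited, and no child of $v_i$ is ever bought. This defines the branch. Each
$v_i$ has children, so $\mu(v_i)>0$.

Infinitely many visits start, and from some point on each of them checks $v_i$
without making it return. Letting $t\to\infty$ in step 1 gives
\begin{equation}\label{eqSup}
 M(v_i)\le\sup\tau(v_i),
\end{equation}
where the supremum is over all moments of the call.

(i) By \eqref{eqBudget} and \eqref{eqSup}, $M(v_i)\le2h\mu(v_i)$ for all $i$.
Suppose that a prefix $x$ of $\alpha$ has $M(x)>2^j\mu(x)$ for an integer
$j\ge2$. Apply Lemma~\ref{lemSave} with $y=v_i\succeq x$. It gives
$c\,2^j/(j\log^2j)\le2h$. Since $j\log^2j=O(2^{j/2})$, we get
$j\le2\log h+O(1)$.

(ii) The node $xa=v_{2i+1}$ is lazy, so it lies in $B$. Since $v_{2i+2}$ is
early, only early children of $xa$ are ever visited, and its other children
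have credit zero. By \eqref{eqAdd}, \eqref{eqBudget} and
Lemma~\ref{lemSplit}(d), $G(xa)\le\eta\mu(xa)$ at all times. Thus \eqref{eqSup}
gives
\[
 M(xa)\le2\eta h\,\mu(xa).
\]
Each firm child $u$ of $v_{2i}$ that precedes $xa$ has had its visit return, so
$M(u)\ge h\mu(u)$ by Lemma~\ref{lemSound}. Those $u$ that extend $x$ do so
properly, because $[u]$ is disjoint from $[xa]$. Lemma~\ref{lemSplit}(c) and the
semimeasure inequality now give
\[
 \sum_bM(xb)\ge\tfrac\beta3\,h\,\mu(x).
\]
Dividing the two bounds proves (ii).
\end{proof}

It remains to find a stuck call whose requests are met.

\begin{lemma}[Existence of stuck calls]\label{lemExist}
For every sufficiently large $k$ there is a stuck call $\Raise_m(z,h)$ with
parameter $\eta=2^{-k}$ whose requests are all met and for which
$1\le\log h\le1+4k(k+4)2^k$.
\end{lemma}

\begin{proof}
For each $k\ge1$ put $m_k:=4k2^k$ and run $\Raise_{m_k}(\epsilon,2)$ with
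$\eta=2^{-k}$. Define
\[
 \nu_k(x):=\sum_{(y,r)}r\,\mu([y]\cap[x]),
\]
where the sum is over the requests $(y,r)$ issued in run $k$. These functions
are uniformly enumerable and satisfy $\nu_k(x)=\sum_a\nu_k(xa)$. By
Lemma~\ref{lemCost}, $\nu_k(\epsilon)\le2\theta^{m_k}\le2e^{-k}$. Since
$\sum_kke^{-k}<1$, the sum $\nu:=\sum_k\frac k2\nu_k$ is an enumerable
semimeasure. Its definition uses the approximations $M^t$ but no dominance
constant.

For $k\ge2/w_\nu$ we have $M\ge w_\nu\nu\ge\nu_k$, so all requests of run $k$ are
met. If this run returned, Lemma~\ref{lemSound} would give $M(\epsilon)\ge2$,
which is impossible. Among the calls of the run that never return, choose one
of least rank. Its rank is positive, and it is stuck. Its second argument
satisfies $2\le h\le2(L+2)^{m_k}$, and $L+2\le2^{k+4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
First let $B$ be any $\beta$-target set. For each large $k$,
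Lemma~\ref{lemExist} and Proposition~\ref{proStuck} give a branch whose limit
$\alpha$ has $d_\mu(\alpha)\le C_0k^22^k$, where $C_0\ge1$ is a constant. In
particular $\alpha$ is $\mu$-random. By Lemma~\ref{lemHits} the hits have
positive lower density. For each hit $i$, the position $n=\ell(v_{2i+1})$
satisfies
\[
 \alpha_{1:n}\in B\qquad\text{and}\qquad
 \hat M(\alpha_n|\alpha_{<n})\le\tfrac6\beta\,2^{-k}\,\mu(\alpha_n|\alpha_{<n}).
\]
Given a large $d$, take the greatest $k$ with $C_0k^22^k\le d$. Then
$k\le\log d$ and $2^{-k}<2C_0(k+1)^2/d$, so \eqref{eqMain} holds at these
positions. We now choose $B$.

(i) Take $B=\{xa:0<\mu(xa)<\frac23\mu(x)\}$ and $\beta=\frac13$. A sequence with
only finitely many prefixes in $B$ either enters a cylinder of measure zero, or
from some point on follows the unique symbol of conditional probability at
least $\frac23$. There are only countably many sequences of the second kind.
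As $\mu$ is atomless, $B$ is a target set.

(ii) Decrease $\beta$ so that it is rational and at most $\frac12$, and take
\[
 B=\Bigl\{xa:\ \frac{\mu(x)}{2|\X|}<\mu(xa)<(1-\beta)\mu(x)\Bigr\}.
\]
Whenever $\max_a\mu(a|x)<1-\beta$, the next symbol leads from $x$ into $B$ with
probability at least $\frac12$. By L\'evy's conditional Borel--Cantelli lemma,
$B$ is a target set.

(iii) The set $B$ of (ii) is now thick. So we may assume that
$\ell(v_{2i+1})=\ell(z)+(2i+1)s$, and the positions belonging to hits have
positive lower density.

(iv) Use the lexicographic lists described after Lemma~\ref{lemSplit}. The nodes
visited by the stuck call form a c.e.\ set. Each of them is a prefix of
$\alpha$ or lies to the left of $\alpha$, and all $v_i$ are among them. Hence
$0.\alpha$ is the supremum of the rationals $0.v$ over this set.
\end{proof}

\section{Where Convergence Holds}\label{secConv}

This section examines the two hypotheses of Theorem~\ref{thMain}: that the
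predictor is universal, and that the source keeps some uncertainty. We begin
with universality.

\begin{theorem}[Almost universal predictors converge]\label{thAlmost}
Let $g:\{0,1,\dots\}\to\{1,2,\dots\}$ be computable, nondecreasing and
unbounded. There is an enumerable semimeasure $V$ with
$V(x)\ge M(x)/(2g(\ell(x)))$ for all $x$ that converges in difference and in
ratio on every $\mu$-random sequence, for every computable measure $\mu$.
\end{theorem}

This is a short consequence of the following result of Hutter and Muchnik
\cite[Theorem~8 and Section~6]{HM04}. There are uniformly enumerable
semimeasures $\tilde\nu_1,\tilde\nu_2,\dots$ such that each is either a
computable measure or zero on all sufficiently long strings, every computable
measure occurs among them, and $W:=\sum_ii^{-6}2^{-i}\tilde\nu_i$ converges in
difference on every $\mu$-random sequence, for every computable $\mu$.

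\begin{proof}
Let $\omega$ be $\mu$-random. We first show that $W/\mu$ has a finite positive
limit along $\omega$. Since $M$ dominates $\frac12\sum_ii^{-2}\tilde\nu_i$, we
have $\tilde\nu_i(\omega_{1:n})/\mu(\omega_{1:n})=O(i^2)$, uniformly in $n$.

For fixed $i$ this quotient converges. That is trivial unless $\tilde\nu_i$ is a
computable measure, and then the usual upcrossing argument applies. For
rationals $0<r<r'$, let $U_j$ be the set of sequences along which
$\tilde\nu_i/\mu$ passes $j$ times from below $r$ to above $r'$. These sets are
uniformly effectively open, and $\mu(U_j)\le(r/r')^j$ by Dubins' inequality for
nonnegative supermartingales. Lemma~\ref{lemBC} excludes infinitely many
upcrossings along $\omega$. By dominated convergence $W/\mu$ has a finite limit,
which is positive because $\mu$ is one of the $\tilde\nu_i$.

Now $R(x):=M(x)/g(\ell(x))$ is an enumerable semimeasure, and $R/\mu\to0$ along
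$\omega$. Put $V:=(W+R)/2$. Then $V/\mu$ has a finite positive limit, which gives
convergence in ratio. Also $|V(a|x)-W(a|x)|\le R(x)/W(x)$, which tends to zero
along $\omega$. This gives convergence in difference.
\end{proof}

We turn to the source. For an atomless measure, convergence in ratio always
fails on some random sequence. Convergence in difference may still hold, because
$\hat M$ eventually gives little probability to very unlikely symbols. For
symbols that a computable rule excludes altogether, results of this kind are due
to Lattimore, Hutter and Gavane \cite{LHG11}, and rates were given by Bauwens
and Kuznetsov \cite{BK26}.

\begin{proposition}[Asymptotically deterministic sources]\label{proRare}
If $\omega$ is $\mu$-random and $\max_a\mu(a|\omega_{<n})\to1$, then $\hat M$
converges in difference on $\omega$.
\end{proposition}

\begin{proof}
Fix an integer $K$ with $M(x)<K\mu(x)$ for all prefixes $x$ of $\omega$, and a
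rational $\delta>0$. For nonempty $y$ let $y^-$ be $y$ without its last symbol.
Say that $y$ is \emph{caught at time $t$} if
\[
 M^t(y)>\delta\mu(y^-)>2K\mu(y)
 \quad\text{and}\quad M^t(x)<K\mu(x)\ \text{ for all }x\preceq y^- .
\]
The set $Y$ of strings that are caught at some time is c.e. Fix such a time
$t(y)$ for each $y\in Y$. We claim that if $F\subseteq Y$ is finite and
$t\ge t(y)$ for all $y\in F$, then
\begin{equation}\label{eqRare}
 \delta\sum_{y\in F}\mu(y^-)\;\le\;2\sum_{y\text{ minimal in }F}M^t(y).
\end{equation}
Use induction on $|F|$. Let $y$ be minimal in $F$ under $\preceq$, and let $F_y$
be the set of its proper extensions in $F$. If $F_y$ is nonempty, put
$t':=\max_{u\in F_y}t(u)$. The induction hypothesis and the semimeasure
inequality give
\[
 \delta\sum_{u\in F_y}\mu(u^-)\le2M^{t'}(y)<2K\mu(y)<\delta\mu(y^-).
\]
The middle inequality holds because a proper extension of $y$ is caught at time
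$t'$. So $y$ and $F_y$ together contribute at most $2\delta\mu(y^-)<2M^t(y)$ to
the left side of \eqref{eqRare}. This proves the claim.

It follows that $\sum_{y\in Y}\mu(y^-)\le2/\delta$. By Lemma~\ref{lemBC}, only
finitely many strings $\omega_{<n}b$ belong to $Y$. But $\omega_{<n}b\in Y$
whenever $\mu(b|\omega_{<n})<\delta/(2K)$ and
$M(\omega_{<n}b)>\delta\mu(\omega_{<n})$. So for large $n$, every symbol $b$
other than the most likely one has $M(\omega_{<n}b)\le\delta\mu(\omega_{<n})$.
Since $\sum_aM(\omega_{<n}a)\ge w_\mu\mu(\omega_{<n})$, we get
$\hat M(b|\omega_{<n})\le\delta/w_\mu$. The result follows because $\delta$ was
arbitrary and the predictions of $\hat M$ sum to 1.
\end{proof}

For sources with independent symbols we obtain exact criteria, which do not
depend on the choice of $M$.

\begin{corollary}[Independent symbols]\label{corProd}
Let $\mu(x_{1:n})=\prod_{t\le n}\mu_t(x_t)$ be a computable product measure, and
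put $p_n:=1-\max_a\mu_n(a)$. For every universal semimeasure $M$:
\begin{itemize}
\item[(i)] $\hat M$ converges in difference on all $\mu$-random sequences if and
only if $p_n\to0$;
\item[(ii)] $M$ converges in ratio on all $\mu$-random sequences if and only if
$\sum_np_n<\infty$, and the same holds for $\hat M$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\sum_np_n=\infty$, then $\mu(x_{1:n})\le\prod_{t\le n}(1-p_t)\to0$, so $\mu$
is atomless. Theorem~\ref{thMain}(i) then refutes convergence in ratio. If
$p_n\not\to0$, Theorem~\ref{thMain}(ii) refutes convergence in difference. If
$p_n\to0$, Proposition~\ref{proRare} applies.

Finally let $\sum_np_n<\infty$. The set $\{\omega:\mu_n(\omega_n)<\frac12\}$ has
measure $p_n$ for large $n$. By Lemma~\ref{lemBC}, a $\mu$-random $\omega$
eventually takes only most likely symbols. Hence $\mu(\omega_{1:n})$ decreases
to a positive limit, and by dominance so does $M(\omega_{1:n})$. So the
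conditional probabilities of $\omega_n$ under $\mu$, $M$ and $\hat M$ all tend
to 1.
\end{proof}

\section{Conclusions}\label{secDisc}

Dominance over all enumerable semimeasures gives convergence with probability 1,
and we have shown that it also forces non-convergence on some Martin-L\"of
random sequences. The failure occurs for every universal semimeasure, with or
without normalization, and in ratio it occurs for every atomless computable
source. Together with the predictor $W$ of Hutter and Muchnik, this identifies
what convergence on all random sequences costs an enumerable semimeasure. Its
logarithmic loss relative to $M$ must be unbounded, but it may grow at an
arbitrarily slow computable rate (Theorem~\ref{thAlmost}).

Two questions remain. The bounds in \eqref{eqTight} differ by a factor of order
$\log^4d$, and we do not know the exact order. Also, our sequence $\alpha$
depends on $M$. Is there one random sequence on which all universal semimeasures
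fail to converge? For the fair coin, the sequences along which all enumerable
martingales converge are known to be the density random ones (see
\cite{MNZ16}), so this notion is a natural starting point for describing the
exceptional sequences.

\begin{thebibliography}{WSH11}\small

\bibitem[BK26]{BK26} B.~Bauwens and G.~Kuznetsov.
Solomonoff induction of selected bits and online classification.
arXiv:2610.18632, 2026.

\bibitem[G\'ac83]{Gac83} P.~G\'acs.
On the relation between descriptional complexity and algorithmic probability.
\emph{Theoretical Computer Science} 22:71--93, 1983.

\bibitem[HM04]{HM04} M.~Hutter and An.~Muchnik.
Universal convergence of semimeasures on individual random sequences.
In \emph{Proc.\ ALT 2004}, pages 234--248. arXiv:cs/0407057.

\bibitem[HM07]{HM07} M.~Hutter and An.~Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
\emph{Theoretical Computer Science} 382:247--261, 2007. arXiv:0708.2319.

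\bibitem[Hut03]{Hut03} M.~Hutter.
An open problem regarding the convergence of universal a priori probability.
In \emph{Proc.\ COLT 2003}, pages 738--740.

\bibitem[KS01]{KS01} A.~Ku\v{c}era and T.~A.~Slaman.
Randomness and recursive enumerability.
\emph{SIAM Journal on Computing} 31:199--211, 2001.

\bibitem[Lev73]{Lev73} L.~A.~Levin.
On the notion of a random sequence.
\emph{Soviet Mathematics Doklady} 14:1413--1416, 1973.

\bibitem[LH13]{LH13} T.~Lattimore and M.~Hutter.
On Martin-L\"of convergence of Solomonoff's mixture.
In \emph{Proc.\ TAMC 2013}, LNCS 7876, pages 212--223.

\bibitem[LH15]{LH15} T.~Lattimore and M.~Hutter.
On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
\emph{Theoretical Computer Science} 588:2--15, 2015.

\bibitem[LHG11]{LHG11} T.~Lattimore, M.~Hutter and V.~Gavane.
Universal prediction of selected bits. In \emph{Proc.\ ALT 2011}.

\bibitem[Mil20]{Mil20} A.~Milovanov.
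Predictions and algorithmic statistics for infinite sequences.
arXiv:2005.03467, 2020.

\bibitem[MNZ16]{MNZ16} K.~Miyabe, A.~Nies and J.~Zhang.
Using almost-everywhere theorems from analysis to study randomness.
\emph{Bulletin of Symbolic Logic} 22, 2016. arXiv:1411.0732.

\bibitem[Sol78]{Sol78} R.~J.~Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory} 24:422--432, 1978.

\bibitem[WSH11]{WSH11} I.~Wood, P.~Sunehag and M.~Hutter.
(Non-)equivalence of universal priors. arXiv:1111.3854, 2011.

\bibitem[ZL70]{ZL70} A.~K.~Zvonkin and L.~A.~Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys} 25(6):83--124, 1970.

\end{thebibliography}
\end{document}
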